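# Cutting-plane Methods and Work Bounds for Inexact Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Lipschitz convex programs whose cutting planes can be obtained with any tolerance $\delta$, at a price proportional to $\delta^{-p}$, where $p>0$ is fixed. For the inexact Constrained Level Method, Fábián proved a bound of $O(V^2\ln V)$ oracle calls, where $1/V$ is the relative accuracy sought. We bound the total price, measured in calls made at the final accuracy.

We give a deterministic method whose total price in dimension $n$ is $O(n\ln(2n)\ln\ln V)$, with no constraint qualification. If the Lagrange multiplier is polynomially bounded in $n$, the price is $O(n\ln 2n)$, whatever the accuracy.

On well-rounded domains, the method has the optimal order of price among deterministic methods in two cases: polynomially bounded multipliers, and fixed dimension. Only the work of the oracle is counted.

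## 1 Introduction

Let $X\subset\mathbb R^n$ be a convex body (compact, with nonempty interior) of diameter at most $D$. Let $f,g:X\to\mathbb R$ be convex and $\Lambda$-Lipschitz, with $\min_X g=0$. The problem is

$$F=\min\{f(x)\mid x\in X,\ g(x)\le 0\}.\tag{1}$$

Several constraints are covered by $g=[\max_k g^k]_+$, and the unconstrained case by $g\equiv0$. We write $x^*$ for an optimal solution. An *$\epsilon$-solution* is a point $x\in X$ with $f(x)\le F+\epsilon$ and $g(x)\le\epsilon$.

The data come from the oracle of Fábián (2000). A *call* at $x\in X$ with *tolerance* $\delta>0$ returns $\Lambda$-Lipschitz affine functions $l,z$ such that

$$l\le f,\quad z\le g\quad\text{on }X,\qquad f(x)-l(x)\le\delta,\quad g(x)-z(x)\le\delta.\tag{2}$$

Any such answer is admissible.

Put $V=\Lambda D/\epsilon$, and assume $V\ge8$. Fábián's main result (his Theorem 14) is that $O(V^2\ln V)$ calls suffice. His motivation is that accurate data cost more than rough data. We therefore also measure the *work* of a run with tolerances $\delta_1,\delta_2,\dots$:

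$$W_p=\sum_i(\epsilon/\delta_i)^p\qquad(p>0).$$

The best bound on the work that we know how to derive from earlier results is $O_p(N)$, where

$$N=n\ln(1+V^2/n)\le V^2 .$$

It comes from making the optimal number of calls (Obozov and Gasnikov (2026)), each with a tolerance of order $\epsilon$. Constants in $O$ and $\Omega$ are absolute unless a subscript shows a dependence.

Let $y$ be the least nonnegative number with $f+yg\ge F$ on $X$, and let $y=\infty$ if there is none. Put

$$\mu=\min\{y,V\},\qquad J=\ln\Big(2+\frac{\ln(1+\mu)}{\ln 2n}\Big)=O(\ln\ln V).$$

We prove the following.

* **Upper bound (Theorem 9).** One deterministic method, which knows neither $p$ nor $y$, makes $O(N)$ calls and has work $O_p(\min\{N,\ Jn\ln2n\})$.
* **Lower bound (Theorem 12).** Let $X$ contain a ball of radius $D/4$, and let $0\le\bar\mu\le V$. On the problems with $\mu\le\bar\mu$, every deterministic method has worst-case work $\Omega_p(\min\{N,\ n\ln 2n\}+\ln\ln(3+\bar\mu))$.

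The bounds match when $\bar\mu$ is polynomially bounded in $n$, and when $n$ is fixed. In fixed dimension the work falls from order $\ln V$ to order $\ln\ln V$, and to a constant if the multiplier is bounded. In the remaining cases, a gap of at most a factor $O_p(\ln\ln V)$ is left.

The method is a different one from the Level Method. It uses exact centroids and volumes, and computation outside the oracle is not charged.

Section 2 deals with a single function, Section 3 with problem (1), and Section 4 with lower bounds.

## 2 Minimization over a Convex Body

We first recall the earlier methods. The Level Method is due to Lemaréchal, Nemirovskii, and Nesterov (1995). Fábián (2000) kept its $O(V^2)$ bound under inexact data, and de Oliveira and Sagastizábal (2014) extended it to oracles with on-demand accuracy. Volume-reducing methods need $O(n\ln V)$ calls; see Nemirovsky and Yudin (1983), and Gladin, Gasnikov, and Dvurechensky (2025) for inexact cuts. On a ball, Obozov and Gasnikov (2026) attain $O(N)$ calls, allowing errors of order $\epsilon$. They derive the matching lower bound from Braun, Guzmán, and Pokutta (2017). Priced accuracy was studied for gradient-type methods by Van Dessel and Glineur (2024) and by Paing and Jacot (2026).

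In Sections 2 and 3 we rescale so that $\Lambda=D=1$, and we put $\rho=2n$. We use *Grünbaum's inequality*: a closed half-space containing the mean of a log-concave probability density has probability at least $1/e$ (Grünbaum (1960); Lovász and Vempala (2007)). This includes the uniform density on a convex body.

### 2.1 Description of the Bracketing Method

Let $\varphi$ be a continuous convex function on $X$, with minimum $\varphi^*$. Suppose that cuts $l$ for $\varphi$ are available as in (2). No bound on their slopes is needed here. Level sets are understood as subsets of $X$.

The method uses rough data to learn the size of a level set before it buys accurate data. It keeps a convex body $P\subseteq X$ and a full-dimensional simplex $\Sigma\subseteq X$. The pair is a *$\Delta$-bracket* for $\varphi$ if

$$\{\varphi\le\varphi^*+\Delta\}\subseteq P,\qquad \varphi\le\varphi^*+3\Delta\ \text{ on }\Sigma,\qquad \operatorname{vol}P\le\rho^{3n}\operatorname{vol}\Sigma .$$

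The simplex grows by vertex exchanges, as in Lenstra (1983). The outer body is cut near its center, as in the shallow-cut method (Grötschel, Lovász, and Schrijver (1988)). Raising the accuracy geometrically within a cutting scheme also occurs in Agarwal et al. (2013). The point here is that a bracket passes from one accuracy to the next in $O(n\ln\rho)$ calls.

The *core* of a body $P$ with centroid $c$ is $c+\frac1{n+1}(P-c)$. To *contract* $\Sigma$ towards $x$ with ratio $\theta$ is to replace it by $x+\theta(\Sigma-x)$.

**Lemma 1** *(a) If $x$ is in the core of $P$ and $l$ is affine and nonconstant, then $P\cap\{l\le l(x)\}$ has between $e^{-2}$ and $1-e^{-2}$ of the volume of $P$.*

*(b) If $\operatorname{vol}P>\rho^{3n}\operatorname{vol}\Sigma$, then exchanging some vertex of $\Sigma$ for some point of the core more than doubles $\operatorname{vol}\Sigma$.*

**Proof.** (a) Write $x=(nc+u)/(n+1)$ with $u\in P$. The map $v\mapsto(nv+u)/(n+1)$ sends $P$ into $P$ and $c$ to $x$. It multiplies volumes by at least $1/e$. Apply it to $P\cap\{l\le l(c)\}$ and to $P\cap\{l\ge l(c)\}$, and use Grünbaum's inequality.

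(b) An exchange multiplies the volume by the absolute value of the corresponding barycentric coordinate of the new point. Suppose that all these coordinates lie in $[-2,2]$ on the core. Then the core lies in a parallelepiped of volume $4^nn!\operatorname{vol}\Sigma$. Hence $\operatorname{vol}P\le(4n(n+1))^n\operatorname{vol}\Sigma\le\rho^{3n}\operatorname{vol}\Sigma$. □

Repeated use of (b) gives, without any call, a simplex $\Sigma_X\subseteq X$ with $\operatorname{vol}X\le\rho^{3n}\operatorname{vol}\Sigma_X$.

#### 2.1.1 The Framework of the Bracketing Method

There are two subroutines. The first is stated for a pair $(f,g)$. For the single function $\varphi$, take $f=\varphi$ and $g=z=0$.

*Search$(P,\theta,\eta)$, where $0<\theta\le1$.*

> Let $Q:=P$. Repeat the following $\lceil3n\ln(\rho^3/\theta)\rceil$ times.
>
> - Call the oracle at the centroid $c$ of $Q$ with tolerance $\eta$.
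> - If $z(c)>\eta$, let $Q:=Q\cap\{z\le z(c)\}$.
> - Otherwise *accept* $c$, and let $Q:=Q\cap\{l\le l(c)\}$.
>
> Return an accepted point with the least value $l(c)$, if there is one.

*Round$(P,\Sigma,b,\eta)$.*

> While $\operatorname{vol}P>\rho^{3n}\operatorname{vol}\Sigma$, do the following.
>
> - Choose a core point $x$ by Lemma 1(b). Obtain a cut $l$ for $\varphi$ at $x$ with tolerance $\eta$.
> - If $l(x)\le b$, make the exchange in $\Sigma$.
> - Otherwise let $P:=P\cap\{l\le l(x)\}$.

A *phase* starts from a $\Delta$-bracket $(P,\Sigma)$. Put $\Delta'=\Delta/\rho$ and $\theta=1/(6\rho)$.

> *Locate.* Let $\bar x$ be returned by Search$(P,\theta,\Delta'/2)$, and let $U:=l(\bar x)+\Delta'/2$.
>
> *Contract.* Contract $\Sigma$ towards $\bar x$ with ratio $\theta$.
>
> *Update bracket.* Run Round$(P,\Sigma,U+\Delta',\Delta')$.

Here and below, $l(\bar x)$ refers to the cut obtained at $\bar x$.

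#### 2.1.2 Convergence Proofs

**Lemma 2** *Suppose that $f\le b$ and $g\le\eta$ on a set $G\subseteq P$ with $\operatorname{vol}G\ge(\theta/\rho^3)^n\operatorname{vol}P$. Then Search returns a point $x$ with $l(x)\le b$ and $g(x)\le2\eta$.*

**Proof.** Accepted points have $g\le2\eta$. A constraint cut has $z\le\eta<z(c)$ on $G$. Suppose that no accepted point has $l(c)\le b$. Then every objective cut has $l\le b<l(c)$ on $G$. So all the cuts used are nonconstant and keep $G$ in $Q$. By Grünbaum's inequality, each multiplies $\operatorname{vol}Q$ by at most $1-1/e<e^{-1/3}$. At the end $\operatorname{vol}Q<\operatorname{vol}G$, a contradiction. □

**Lemma 3** *Suppose that $\emptyset\ne\{\varphi\le b\}\subseteq P$ and that $\varphi\le b+\eta$ on $\Sigma$. Round preserves these properties. If initially $\operatorname{vol}P\le(\rho^3/\theta)^n\operatorname{vol}\Sigma$ with $\theta\le1$, it uses at most $1+7n\ln(1/\theta)$ cuts.*

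**Proof.** A new vertex has $\varphi(x)\le l(x)+\eta\le b+\eta$, and the bound extends to the simplex by convexity. A cut with $l(x)>b$ keeps $\{\varphi\le b\}$ and is nonconstant. By Lemma 1, each step multiplies $\operatorname{vol}P/\operatorname{vol}\Sigma$ by at most $1-e^{-2}<e^{-1/7}$. □

**Proposition 4** *A phase produces a $\Delta'$-bracket and a point $\bar x$ with $\varphi(\bar x)\le\varphi^*+\Delta'$. It uses $O(n\ln\rho)$ cuts, all with tolerance at least $\Delta'/2$.*

**Proof.** Let $G$ be the contraction of $\Sigma$ towards a minimizer of $\varphi$ with ratio $\theta$. On $G$ we have $\varphi\le\varphi^*+3\theta\Delta=\varphi^*+\Delta'/2$, so $G\subseteq P$. Also $\operatorname{vol}G=\theta^n\operatorname{vol}\Sigma$. Lemma 2 gives

$$\varphi^*\le\varphi(\bar x)\le U\le\varphi^*+\Delta' .$$

After the contraction towards $\bar x$, we have $\varphi\le U+\Delta'/2$ on $\Sigma$. The level $b=U+\Delta'$ satisfies

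$$\varphi^*+\Delta'\le b\le\varphi^*+2\Delta'\le\varphi^*+\Delta .$$

Thus Lemma 3 applies. At the end, $P\supseteq\{\varphi\le\varphi^*+\Delta'\}$ and $\varphi\le\varphi^*+3\Delta'$ on $\Sigma$. The stopping rule gives the volume condition. Both subroutines use $O(n\ln\rho)$ cuts. □

**Corollary 5** *If $g\equiv0$, an $\epsilon$-solution can be found with work $O_p(n\ln2n)$.*

**Proof.** The pair $(X,\Sigma_X)$ is a $\rho^k\epsilon$-bracket for $f$ once $\rho^k\epsilon\ge1$. Run $k$ phases. Their work is at most $O(n\ln\rho)\sum_{i\ge0}(2\rho^{-i})^p$. □

## 3 Constrained Minimization

The logarithm in Fábián's count is known to be avoidable by switching between objective and constraint steps (Nemirovsky and Yudin (1983); Stonyakin (2020) for inexact subgradients). Later constrained level methods include those of van Ackooij and de Oliveira (2014) and of Deng, Lan, and Lin (2024).

Section 3.1 gives a switching method with a fixed tolerance and $O(N)$ calls. This order is that of Obozov and Gasnikov (2026), and we claim no novelty for it. We include a short proof because we need it with constraints and a general $X$. Section 3.2 contains the main result.

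### 3.1 A Method with Fixed Tolerance

#### 3.1.1 The Framework of the Fixed-tolerance Method

*Initialization.*

> Given a target accuracy $\tau>0$, let $s:=\tau/16$ and $\sigma^2:=s^2+1/n$.
>
> Let $w_0$ be a normal density with mean in $X$ and covariance $\sigma^2I$.
>
> Perform the next two steps for $i=1,\dots,K$, where $K:=\lceil4n\ln(\sigma^2/s^2)\rceil$.

*Find new iterate.*

> Let $c_i$ be the mean of the density proportional to $w_{i-1}$, and let $x_i$ be its projection onto $X$.
>
> If $\|c_i-x_i\|>\tau/4$, let $a_i$ be the unit vector along $c_i-x_i$.
>
> Otherwise call the oracle at $x_i$ with tolerance $\tau/4$. If $z(x_i)>\tau/2$, let $a_i:=\nabla z$. If not, accept $x_i$ and let $a_i:=\nabla l$.

*Update weights.*

> Let $w_i(u):=w_{i-1}(u)\exp\big(-[1+4a_i^T(u-c_i)/\tau]_+\big)$.

The output is an accepted point with the least value $l(x_i)$.

#### 3.1.2 Convergence Proof

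The comparison of two normal densities below is a standard device in online learning; see Kakade and Ng (2005).

**Proposition 6** *With at most $\lceil4n\ln(1+256/(n\tau^2))\rceil$ calls, the method returns a point $x$ such that*

$$l(x)\le F+\tau/2,\qquad f(x)\le l(x)+\tau/4,\qquad g(x)\le3\tau/4 .$$

**Proof.** The last two inequalities hold at every accepted point. Suppose that no accepted point satisfies the first. Then

$$\|a_i\|\le1,\qquad a_i^T(c_i-x^*)\ge\tau/4\qquad(1\le i\le K).\tag{3}$$

For a step without a call, this follows from $(c_i-x_i)^T(x^*-x_i)\le0$. For the other steps, $a_i^T(x_i-x^*)>\tau/2$ and $\|c_i-x_i\|\le\tau/4$.

Let $Z_i=\int w_i$. The functions $w_i$ are log-concave. The $i$th factor is at most $1$ everywhere, and at most $1/e$ where $a_i^T(u-c_i)\ge0$. Grünbaum's inequality gives

$$Z_i\le\big(1-e^{-1}(1-e^{-1})\big)Z_{i-1}\le e^{-1/4}Z_{i-1}.$$

Hence $\ln Z_K\le-K/4$.

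Let $q$ be the normal density with mean $x^*$ and covariance $s^2I$. By (3), the expectation under $q$ of $[1+4a_i^T(u-c_i)/\tau]_+$ is at most $4s/(\tau\sqrt{2\pi})<1/10$. The means of $q$ and $w_0$ are at distance at most $1$, so

$$\mathrm E_q\ln\frac q{w_0}\le\frac n2\ln\frac{\sigma^2}{s^2}+\frac{ns^2+1}{2\sigma^2}-\frac n2=\frac n2\ln\frac{\sigma^2}{s^2}.$$

By Jensen's inequality, $\ln Z_K\ge \mathrm E_q\ln(w_K/q)\ge-\frac n2\ln(\sigma^2/s^2)-K/10$. Therefore $K\le\frac{10}3n\ln(\sigma^2/s^2)$, a contradiction. □

### 3.2 Description of the Constrained Bracketing Method

As in the Constrained Level Method, we combine objective and constraint by a dual weight:

$$\varphi_j=\rho^{-j}f+g .$$

It is enough to locate the weight within a factor $\rho$. We do this by bisection on the exponent $j$, a device that Carmon and Hinder (2022) use for step sizes. All the trials share one preparation, which is made with rough data.

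#### 3.2.1 The Framework of the Constrained Bracketing Method

*Initialization.*

> If $V<\rho$, run the method of Section 3.1 with $\tau=\epsilon$, and stop.
>
> Otherwise let $\eta:=\epsilon/3$, $\ S:=\lceil\ln(1/\eta)/\ln\rho\rceil$, $\ m:=\lceil\sqrt S\rceil$, and $\Delta_0:=\rho^m\eta$.

*Truncate objective.*

> Run the method of Section 3.1 with $\tau=\Delta_0/2$, obtaining $\tilde x$.
>
> Let $t:=l(\tilde x)-\tau/2$. From now on, replace $f$ by $[f-t]_+$.

*Prepare brackets.*

> Start with $(P,\Sigma):=(X,\Sigma_X)$. For $j=S+1,S,\dots,0$, do the following.
>
> - Contract $\Sigma$ towards $\tilde x$, with ratio $\eta$ if $j=S+1$ and ratio $1/(3\rho)$ otherwise.
> - Run Round$(P,\Sigma,2\Delta_0,\Delta_0)$ for $\varphi_j$, and store a copy $(P_j,\Sigma_j)$ of the result.

*Tune dual variable.*

> To *test* an index $j$, run $m$ phases for $\varphi_j$ from $(P_j,\Sigma_j)$. Let $x_j$ be the last point located, and call the oracle at $x_j$ with tolerance $\eta$. The index *passes* if $z(x_j)\le2\eta$, and *fails* otherwise.
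>
> Test $j=0,1,2,4,8,\dots$, capped at $S$, until an index passes. If $0$ passes, return $x_0$.
>
> Otherwise bisect between a failing lower index and a passing upper index, until $j-1$ fails and $j$ passes.

*Final search.*

> Run $m$ phases for $\varphi_{j+1}$ from $(P_{j+1},\Sigma_{j+1})$, obtaining $(P,\Sigma)$.
>
> Run Search$(P,1/(64\rho^2),\eta)$ for the pair $(f,g)$.
>
> Return $x_j$ or the point found, if any, whichever has the smaller $l$-value.

#### 3.2.2 Convergence Proofs

Assume $V\ge\rho$. By Proposition 6, $t\le F$. So the truncated problem has optimal value $F-t$, attained at $x^*$. Its $\epsilon$-solutions are $\epsilon$-solutions of (1), and $y$ remains a valid multiplier. A cut for $[f-t]_+$ at $x$, with unchanged tolerance, is $l-t$ if $l(x)\ge t$, and $0$ otherwise.

We keep the notation $f,F,l$ for the truncated data. Then

$$0\le\varphi_{j+1}\le\varphi_j\le\rho\,\varphi_{j+1},\qquad \varphi_j(\tilde x)\le 3\tau/2\le\Delta_0.\tag{4}$$

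A cut for $\varphi_j$ with tolerance $\delta$ is obtained from one call with tolerance $\delta/2$.

**Proposition 7** *Each $(P_j,\Sigma_j)$ is a $\Delta_0$-bracket for $\varphi_j$. Truncation and preparation take $O(Sn\ln\rho)$ calls, all with tolerance at least $\Delta_0/8$.*

**Proof.** We show by downward induction that $\{\varphi_j\le2\Delta_0\}\subseteq P_j$ and that $\varphi_j\le3\Delta_0$ on $\Sigma_j$. The level set contains $\tilde x$, so by Lemma 3 it suffices to check both properties before Round is run.

For $j=S+1$ we have $P=X$. As $\varphi_j$ is $2$-Lipschitz, it is at most $\Delta_0+2\eta\le2\Delta_0$ on the contracted simplex.

For $j\le S$, (4) gives $\{\varphi_j\le2\Delta_0\}\subseteq P_{j+1}$ and $\varphi_j\le3\rho\Delta_0$ on $\Sigma_{j+1}$. After the contraction, $\varphi_j\le2\Delta_0$ on the simplex.

Since $0\le\varphi_j^*\le\Delta_0$, the stored pairs are $\Delta_0$-brackets. The count follows from Proposition 6, Lemma 3, and $\ln(1/\eta)\le S\ln\rho$. □

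By Proposition 4, the $m$ phases for $\varphi_j$ end with an $\eta$-bracket, and $\varphi_j(x_j)\le\varphi_j^*+\eta$. Comparison with $x^*$ gives

$$\rho^{-j}\big(f(x_j)-F\big)+g(x_j)\le\eta.\tag{5}$$

**Proposition 8** *The method makes $O(\min\{J,\ln(2+S)\})$ tests and returns an $\epsilon$-solution.*

**Proof.** If $\rho^j\ge2y$, then (5) and $f-F\ge-yg$ give $g(x_j)\le2\eta$. If $j=S$, the same follows from $f-F\ge-1$ and $\rho^{-S}\le\eta$. In both cases $j$ passes. Hence every index from some $j^*$ up to $S$ passes, where

$$j^*\le\min\{S,\ 1+\ln(1+3\mu)/\ln\rho\}.$$

Doubling and bisection take $O(\ln(2+j^*))$ tests. They do not require the outcomes to be monotone in $j$.

A passing index has $g(x_j)\le3\eta=\epsilon$. If $0$ passes, then (5) shows that $x_0$ is an $\epsilon$-solution.

Now let $j-1$ fail and $j$ pass. Each final candidate has $g\le3\eta$ and $f\le l+\eta$. It therefore suffices to show that one of them has $l$-value at most $F$. This is clear if $f(x_j)\le F$, so assume $f(x_j)>F$. We construct a set $G$ for Lemma 2.

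We have $\varphi_j^*\ge\varphi_j(x_j)-\eta\ge\rho^{-j}F-\eta$. Consequently $\psi=\varphi_{j+1}-\rho^{-j-1}F$ satisfies

$$\psi=\frac1\rho\big(\varphi_j-\rho^{-j}F\big)+\Big(1-\frac1\rho\Big)g\ \ge\ \frac{g-\eta}2 .$$

As $\psi(x^*)=0$, the minimum of $\psi$ lies in $[-\eta/2,0]$. For the $\eta$-bracket $(P,\Sigma)$, this gives $\{\psi\le\eta/2\}\subseteq P$ and $\psi\le3\eta$ on $\Sigma$. It follows that

$$g\le7\eta,\qquad f-F\le3\eta\rho^{j+1}\qquad\text{on }\Sigma.\tag{6}$$

Since $j-1$ fails, $\gamma=g(x_{j-1})>2\eta$. By (5), $f(x_{j-1})-F\le-\rho^{j-1}\gamma/2$. By convexity, the point $v=x^*+\frac{\eta}{4\gamma}(x_{j-1}-x^*)$ satisfies

$$g(v)\le\eta/4,\qquad f(v)-F\le-\eta\rho^{j-1}/8.\tag{7}$$

Let $G$ be the contraction of $\Sigma$ towards $v$ with ratio $\theta=1/(64\rho^2)$. By (6) and (7), on $G$ we have

$$g\le\frac\eta4+7\theta\eta\le\frac\eta2,\qquad f-F\le\eta\rho^{j-1}\Big(-\frac{1-\theta}8+\frac3{64}\Big)\le0 .$$

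Thus $\psi\le\eta/2$ on $G$, so $G\subseteq P$. Also $\operatorname{vol}G\ge(\theta/\rho^3)^n\operatorname{vol}P$. Lemma 2 with $b=F$ completes the proof. □

**Theorem 9** *For every problem (1) with $V\ge8$, the Constrained Bracketing Method finds an $\epsilon$-solution with $O(N)$ calls. For every $p>0$, its work is*

$$W_p=O_p\big(\min\{N,\ Jn\ln2n\}\big).$$

**Proof.** If $V<\rho$, use Proposition 6 and $N\le n\ln(1+4n)$.

Let $V\ge\rho$. A test, or the final search with its phases, takes $O(mn\ln\rho)$ calls. By Propositions 7 and 8, the total number of calls is

$$O\big((S+\sqrt S\ln(2+S))\,n\ln\rho\big)=O(Sn\ln\rho)=O(n\ln V)=O(N).$$

All tolerances are at least $\epsilon/12$, so $W_p=O_p(N)$.

Truncation and preparation have work $O(Sn\ln\rho)\,(24\rho^{-m})^p$. This is $O_p(n\ln\rho)$, because $S\,2^{-p\sqrt S}$ is bounded in $S$.

In a series of $m$ phases, the phase that ends at accuracy $\rho^k\eta$ makes $O(n\ln\rho)$ calls with tolerance at least $\rho^k\eta/4$. Summing over $k\ge0$ shows that the series has work $O_p(n\ln\rho)$. There are $O(J)$ such series. The extra call in each test and the last Search add $O_p(J+n\ln\rho)$. □

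## 4 Lower Bounds

Assume that $X$ contains a ball of radius $D/4$; it may be a polyhedron. Normalize so that $\Lambda=1$, $D=4$, and this ball is the unit ball at the origin. Then $\epsilon=4/V\le1/2$. A call is *fine* if its tolerance is less than $4\epsilon$.

### 4.1 The Effect of the Dimension

Rough calls may far outnumber the dimensions, so new cuts cannot be made orthogonal to all earlier query points. We keep a small subspace instead, and hide distant points behind steep cuts. This is related to the wall function of Bubeck et al. (2019).

For $a$ uniform on the unit sphere of $\mathbb R^k$, $k\ge3$, and a unit vector $v$, we use

$$\Pr(|a^Tv|>s)\le2e^{-ks^2/2},\qquad\Pr(|a^Tv|\le s)\le s\sqrt k.\tag{8}$$

The first is the spherical cap estimate (Ball (1997)). The second holds because the density of $a^Tv$ is at most $\sqrt{k/(2\pi)}$.

**Proposition 10** *Let $d$ exceed a suitable absolute constant, and let $d^{-0.6}\le\epsilon\le e^{-12}d^{-1/2}$. Put*

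$$L=\ln\frac1{\epsilon\sqrt d},\qquad T=\lceil dL/8\rceil,\qquad M=\lceil\exp(d^{0.1})\rceil .$$

*There is a rule for answering calls in $\mathbb R^d$ with the following property. After any sequence of at most $M$ calls, at most $T$ of them fine, all the answers are admissible for some convex $1$-Lipschitz function $\psi\ge0$. This function vanishes at a point of the unit ball $B$, and is at least $2\epsilon$ at the point of every fine call.*

**Proof.** Put $r=d^{-1/4}$ and $\tau_t=(3-t/T)\epsilon$. We keep a subspace $H$, a set $Q\subseteq B$ of positive volume, and a maximum $\psi$ of affine pieces that vanishes on $Q$. Initially $H=\{0\}$, $Q=B$, and $\psi=0$. A call at $x$ is treated in three steps.

1. If $x\notin H$, let $v$ be the unit vector along the component of $x$ orthogonal to $H$. Let $Q'=\{u\in Q\mid v^Tu>r\}$. If $\operatorname{vol}Q'>\operatorname{vol}Q/M$, replace $Q$ by $Q'$ and add $v$ to $H$. Otherwise remove $Q'$ from $Q$ and add the piece $v^Tu-r$ to $\psi$. In every case, $\psi(x)\ge\operatorname{dist}(x,H)-r$ afterwards.

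2. If this is the $t$th fine call, choose a unit vector $a$ such that
   - (i) $a$ is orthogonal to $H$ and to the points of the fine calls with indices in $[t-d/4,\,t]$;
   - (ii) $|a^Tx'|\le d^{-0.4}\operatorname{dist}(x',H)$ for every earlier query point $x'$;
   - (iii) $a^Tu\le-3\epsilon$ on at least a quarter of the volume of $Q$.

   Keep only the part of $Q$ described in (iii), and add the piece $\tau_t+a^Tu$ to $\psi$. Now $\psi(x)\ge\tau_t\ge2\epsilon$.

3. Answer with a piece of $\psi$ that is active at $x$.

*The vector $a$ exists.* The vectors added to $H$ are orthonormal, and each has inner product above $r$ with all points of $Q$. Hence $\dim H\le r^{-2}=\sqrt d$. For large $d$, we therefore always have

$$\frac{\operatorname{vol}Q}{\operatorname{vol}B}\ge M^{-\sqrt d}\,(1-1/M)^M\,4^{-T}\ge e^{-d}4^{-T}.$$

Condition (i) defines a subspace $E$ of dimension at least $d/2$. Let $\pi_E$ be the projection onto $E$, and draw $a$ uniformly from the unit sphere of $E$. Since $\|\pi_Ex'\|\le\operatorname{dist}(x',H)$, (8) shows that (ii) fails with probability at most $2M\exp(-d^{0.2}/4)\le1/2$.

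Let $\beta=100\epsilon\sqrt d=100e^{-L}<1$. The product of the unit balls of $E$ and $E^\perp$ lies in $\sqrt2B$. So $\{u\in B\mid\|\pi_Eu\|\le\beta\}$ has volume at most $(2\beta)^{d/2}\operatorname{vol}B$. As $L\ge12$, its share of $Q$ is at most

$$(2\beta)^{d/2}e^d4^T\le4e^{-d/4}\le0.05 .$$

For every other $u\in Q$, (8) gives $\Pr(|a^Tu|\le3\epsilon)\le3\epsilon\sqrt d/\beta=0.03$. The expected share of $Q$ in the slab $|a^Tu|\le3\epsilon$ is thus at most $0.08$. By Markov's inequality, this share exceeds $1/2$ with probability at most $0.16$.

Some $a$ therefore satisfies (i) and (ii) and leaves at least half of $Q$ outside the slab. One of $a$ and $-a$ satisfies (iii).

*The answers remain admissible.* Fix a call at $x$. Let $\ell\ge0$ be the value of the answer at $x$, and let $h=\operatorname{dist}(x,H)$ just after the call. Then $\ell\ge h-r$. We must show that no later piece exceeds $\ell$ at $x$ by more than the tolerance.

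Since $H$ only grows, a later piece from Step 1 is at most $h-r\le\ell$ at $x$. A later piece from Step 2 is at most $\tau_t+d^{-0.4}h$ at $x$. If $h\ge2r$, this is at most $h/4+h/4\le h-r\le\ell$.

If $h<2r$, then for large $d$ the value of that piece is at most

$$\tau_t+2d^{-0.65}\le\tau_t+\frac{\epsilon}{4\ln d}\le4\epsilon .$$

This suffices if the call at $x$ was not fine. Suppose that it was the fine call with index $t'<t$, so that $\ell\ge\tau_{t'}$. If $t-t'\le d/4$, then by (i) the piece has value $\tau_t<\ell$. Otherwise $\tau_{t'}-\tau_t\ge\epsilon d/(4T)\ge\epsilon/(4\ln d)$, because $T\le d\ln d$. Again the value is at most $\ell$. □

### 4.2 The Effect of the Constraint

**Proposition 11** *Let $\bar\mu\le V$, and let $K\ge1$ be an integer with $(4K)^K\le\bar\mu/2$. A deterministic method that solves all problems on $X$ with $\mu\le\bar\mu$ makes at least $\log_3K$ fine calls in the worst case.*

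**Proof.** Let $f$ be the first coordinate minus its minimum on $X$. Its range contains $[0,2]$. For $1\le k\le K$, put

$$q_k=(4K)^k\epsilon\le2,\qquad b_k=(4-k/K)\epsilon,\qquad z_k=b_k(1-f/q_k).$$

The $k$th problem has the constraint $g_k=\max\{0,z_1,\dots,z_k\}$. This function is $1$-Lipschitz, with values in $[0,4\epsilon]$. The optimal value is $q_k$, and $q_k/b_k\le\bar\mu$ is a valid multiplier. An $\epsilon$-solution satisfies $\frac23q_k\le f\le q_k+\epsilon$, so no point solves two of these problems.

The oracle always returns $l=f$. It returns $z=0$ if the call is not fine, or if $f(x)\ge q_K$. Otherwise let $q_{j-1}\le f(x)<q_j$, where $q_0=0$. For $i<j$ we have $z_i(x)\le0$. For $i\ge j+2$ we have

$$z_i(x)\le b_{j+1}-\epsilon/K\le z_{j+1}(x).$$

So, whatever $k$ is, one of $0,z_j,z_{j+1}$ is an exact answer.

The runs on the $K$ problems thus form a tree that branches only at fine calls, and then at most three ways. It has $K$ distinct leaves, which proves the claim. □

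**Theorem 12** *Let $p>0$, $V\ge8$, and $0\le\bar\mu\le V$. Let $X$ contain a ball of radius $D/4$. Consider a deterministic method that finds an $\epsilon$-solution of every problem on $X$ with $\mu\le\bar\mu$, for all admissible answers. Its worst-case work on these problems is*

$$\Omega_p\big(\min\{N,\ n\ln2n\}+\ln\ln(3+\bar\mu)\big).$$

**Proof.** We prove the two terms separately. For the first, take $g\equiv0$ and put $d=\min\{n,\lfloor e^{-24}\epsilon^{-2}\rfloor\}$. Let $d_1$ be a sufficiently large constant depending on $p$.

Suppose $d<d_1$. Then $\min\{N,n\ln2n\}=O_p(1)$. The objectives $\pm2\epsilon u_1$ have no common $\epsilon$-solution. For both, the constant $-8\epsilon$ is an admissible answer whenever the tolerance is at least $16\epsilon$. So the work is at least $16^{-p}$.

Suppose $d\ge d_1$. Proposition 10 applies with $\epsilon'=\max\{\epsilon,d^{-0.6}\}$ in place of $\epsilon$. Let $\pi$ be the projection onto the first $d$ coordinates. We use the objective $f=(\epsilon/\epsilon')\,\psi\circ\pi$. Its minimum on $X$ is $0$, and its maximum is at most $4d^{0.6}\epsilon$.

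Calls with tolerance at least $4d^{0.6}\epsilon$ are answered by $l=0$. Any other call $(x,\delta)$ is forwarded to the rule of Proposition 10 as $(\pi x,\delta\epsilon'/\epsilon)$, and the answer is scaled back.

The method cannot stop before it has made either $M$ forwarded calls or $T$ fine calls. If it did, we could append its output as one more fine call, and obtain $f\ge2\epsilon$ at the output. By the choice of $d_1$, the worst-case work is therefore at least

$$\min\{M(4d^{0.6})^{-p},\ 4^{-p}T\}=4^{-p}T .$$

If $d<n$, then $N\le V^2=O(d)=O(T)$. If $d=n$, then

$$T\ge\frac n8\min\Big\{\ln\frac1{\epsilon\sqrt n},\ \frac{\ln n}{10}\Big\},\qquad N\le3n\ln\frac1{\epsilon\sqrt n}.$$

This proves the first term.

For bounded $\bar\mu$, the second term is absorbed by the first. For large $\bar\mu$, the largest $K$ allowed in Proposition 11 has $\ln K=\Omega(\ln\ln\bar\mu)$. Each fine call costs at least $4^{-p}$. □

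## 5 Summary and Conclusions

Under the oracle assumptions of Fábián (2000), the bound $O(V^2\ln V)$ can be replaced by $O(N)$ calls together with work $O_p(\min\{N,Jn\ln2n\})$. The work bound and the lower bounds are the new parts.

For deterministic methods on domains containing a ball of radius $D/4$, the results show how much rough data can save in the worst case. While $V$ is polynomially bounded in $n$, they save only a constant factor. At higher accuracy, with a polynomially bounded multiplier, the optimal work stays of order $n\ln2n$. With unrestricted multipliers it keeps growing, and in fixed dimension its order is $\ln\ln V$.

We have not found the exact order when both $n$ and $\ln\mu/\ln n$ are large. The lower bounds do not cover randomized methods. We have not optimized the constants, and we make no claim about the arithmetic cost of the method.
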